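# A Dichotomy for the Complexity of Refining Confidence Factors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knowledge base refinement, certainty factors, t-conorms, complexity dichotomy, hardness of approximation, existential theory of the reals.

## Abstract

Valtorta showed that setting the strengths of rules from cases is intractable when rules chain to depth two and evidence is merged by MAX or by probabilistic sum. We remove the chaining and treat all continuous t-conorms as merging functions. Our rule bases have two classes, one premise per rule and strengths in [0,1]. A case supplies only its correct class and evidence from a fixed finite scale.

For MAX and for the power sums min(1,(x^p+y^p)^{1/p}), refinement takes polynomial time (with polynomial advice if p is irrational). For every other continuous t-conorm it is NP-hard on a suitable scale, even given estimates of any fixed accuracy. For strict t-conorms, it is NP-hard to tell instances in which all cases can be classified from instances in which at most a fraction 1/2+N^{−ζ} can. Here N is the instance size and ζ>0 is a constant. Under a smoothness condition, which MYCIN's probabilistic sum meets, this distinction is hard for the existential theory of the reals.

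## 1. Introduction

Suppose that a clinic uses a very small expert system to choose between two diagnoses. Each rule links one finding to one diagnosis, and a finding is recorded as absent, doubtful or present. An expert has estimated the strengths of the rules, and the clinic has a file of solved cases. Slightly different strengths are known to get every case right. Can a program find strengths that do noticeably better than tossing a coin?

Valtorta [24] made questions of this kind precise. His central conclusion is that refinement is NP-hard even with chaining of depth two, with class labels as the only outputs, and with good estimates. He treats MAX, probabilistic sum, and a case of Dempster's rule that coincides with probabilistic sum. His classification result uses MIN and MAX nodes on two levels, while his result for probabilistic sum uses exact numerical outputs. He also observes that linear functions make the problem much easier, and leaves open what lies in between.

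We answer this question for two-class rule bases without chaining, over fixed finite scales of evidence, when the merging function is a continuous t-conorm. The main result, Theorem 1, says that the power sums and MAX are the only tractable functions, unless NP ⊆ P/poly. One level of chaining makes these hard as well. Theorem 2 shows that, for strict t-conorms, it is NP-hard to improve noticeably on the trivial accuracy 1/2. Theorem 3 raises this to ∃ℝ-hardness for smooth strict t-conorms. So if the clinic uses MYCIN's function, the worst-case answer to its question is no, unless P = ∃ℝ.

Section 2 gives the model. Section 3 states the dichotomy and proves its algorithmic half, and Section 4 proves the other half. Sections 5 and 6 prove Theorems 2 and 3. Related work and open problems close the paper.

## 2. A model of a flat rule base and of its integrator

A *flat* rule base has n rules of the form

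IF P_i THEN C WITH STRENGTH s_i,

where the premises P_i are distinct, C is one of two classes C⁺ and C⁻, and s_i ∈ [0,1]. If P_i has certainty factor x_i, the rule contributes x_i s_i to its class. The *score* of a class is obtained by merging its contributions with an *integrator* ⊕. An empty list has score 0.

A *scale* is a finite set V ⊂ [0,1] of rationals containing 0 and 1. A *case* over V is a vector x ∈ V^n together with a class, its *label*. The case is *satisfied* if the score of the label is strictly larger than the other score. Thus ties count as errors. Cases are given as a list, and repeated cases count with multiplicity.

An assignment of strengths is *perfect* if it satisfies all cases. It is *η-close* to given estimates if every strength is within η of its estimate.

Throughout, ⊕ is a *continuous t-conorm*: a continuous, commutative, associative, nondecreasing operation on [0,1] with identity 0. By continuity, a small change in the strengths preserves every satisfied case.

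We use the structure theorem of Mostert, Shields and Ling (see [17]). The points x with x⊕x ≠ x form disjoint open intervals (α,β), called *components*. Each component has a continuous, strictly increasing *generator* g: [α,β] → [0,∞] with g(α)=0 and

x⊕y = g⁻¹(min(g(β), g(x)+g(y))) for x,y ∈ [α,β].

For all other pairs, x⊕y = max(x,y). We extend g by 0 on [0,α]. Two consequences will be needed.

**(F1)** If the largest entry of a list lies in no component, the list merges to that entry. If it lies in (α,β), the list merges to g⁻¹(min(g(β), Σg)), where Σg is the sum of g over the list.

**(F2)** Let A and B be lists with entries below β. If Σ_B g < Σ_A g and Σ_B g < g(β), then A merges to a larger value than B.

MAX has no component. The *power sum* (Yager sum) of exponent p>0 has the single component (0,1), with g(t)=t^p. The linear function min(1,x+y) is the case p=1.

An integrator is *strict* if (0,1) is a component and g(1)=∞. We call it *smooth* if it is strict, g is C³ on [0,1), g′>0 there, and g′(t)→∞ as t→1. Probabilistic sum x+y−xy, with g(t)=−ln(1−t), is smooth. So are the Einstein sum, with g(t)=artanh t, and the Hamacher sum, with g(t)=t/(1−t).

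All our reductions are deterministic, many-one and polynomial-time. They use finitely many constants that depend on ⊕ and on the fixed parameters, but they never evaluate ⊕.

## 3. The dichotomy, and the tractable integrators

**Problem name:** Flat Refinement, FR(⊕,V).

**Problem instance:** A flat rule base; a list of cases over V; for each rule, an interval [ℓ_i,u_i] with endpoints in V.

**Question:** Is there a perfect assignment with s_i ∈ [ℓ_i,u_i] for all i?

The intervals express how far the expert's estimates may be moved. Synthesis is the special case in which they all equal [0,1].

**Theorem 1.** Let ⊕ be a continuous t-conorm.

(a) If ⊕ is MAX or a power sum with rational exponent, then FR(⊕,V) is in P for every scale V. For a power sum with irrational exponent it is in P/poly.

(b) Otherwise there is a rational a ∈ (0,1) such that the following holds for every fixed rational η>0. Given a flat rule base, cases over {0,a,1}, and estimates taking two fixed rational values, it is NP-hard to distinguish

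- (yes) some η-close assignment is perfect, from
- (no) no assignment in [0,1]^n is perfect.

In particular, FR(⊕,V) is NP-hard for some scale V.

The last assertion follows by adding to {0,a,1} the endpoints of the two intervals of radius η around the estimates, clipped to [0,1].

**Proof of Theorem 1(a).**

*Power sums.* Put w_i=s_i^p. For a given case, let A be the sum of x_i^p w_i over the rules of its label, and let B be the sum over the other rules. The case is satisfied exactly when A>B and B<1. After scaling by a new variable w_0, the question becomes the feasibility of the linear program

w_0 ≥ 1, ℓ_i^p w_0 ≤ w_i ≤ u_i^p w_0, and A−B ≥ 1, w_0−B ≥ 1 for each case.

Its coefficients are 0, ±1 and ±τ_v, where τ_v=v^p for v∈V. Adler and Beling [3] solve linear programs with real algebraic coefficients in time polynomial in the encoding size and in the degree of a field containing the coefficients. For rational p this field is fixed, and we are done.

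For irrational p we replace τ by advice, an idea used by Koiran [18]. By Farkas' lemma and Cramer's rule, feasibility depends only on the signs of the minors of the augmented matrix. These minors are integer polynomials in τ, of degree at most n+2 and with coefficients at most (n+2)! in absolute value.

In fixed dimension, every realizable sign pattern of a finite family of integer polynomials is realized by a sample point of a cylindrical decomposition. The field degree and encoding size of such a point are polynomial in the degrees and coefficient lengths, whatever the number of polynomials [5, Chapter 11]. Take as advice such a point τ′ that gives the same signs as τ to *all* polynomials within the bounds above. Then solve the program with τ′ in place of τ.

*MAX.* Delete the rules with u_i=0. Let D be a common denominator of V, and put ϑ=1−1/(2nD^n). A *candidate* is a number of the form vρ_1⋯ρ_kϑ^k, where k<n, v∈V is nonzero, and each ρ_j is a ratio of nonzero elements of V. Since V is fixed, there are polynomially many candidates, each of polynomial length.

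We claim that a feasible instance has a solution made of candidates. Take a solution, perturbed so that all strengths are positive. In each case, fix a rule i that attains the score of the label. For every opposing rule j with x_j>0, draw an arc i→j of weight ρ=x_i/x_j. Then s_j<ρs_i.

It follows that the product of the weights on a simple cycle exceeds 1. Likewise, for a nonempty simple path from i to j with ℓ_j>0, the number (u_i/ℓ_j)∏ρ exceeds 1. Both quantities are ratios of integers at most D^n, so they are at least 1+D^{−n} ≥ ϑ^{−n}.

Let s*_j be the minimum of u_i∏(ϑρ) over all i and all walks from i to j, including the empty walk. By the bound on cycles, a simple path attains the minimum, so s*_j is a candidate. By the bound on paths, ℓ_j ≤ s*_j ≤ u_j. Finally, s*_j ≤ ϑρs*_i < ρs*_i on every arc. This proves the claim.

The algorithm is the usual descent for max-closed constraints [14]. Start with s=u. While some case is unsatisfied, reject if the score of its label is 0. Otherwise choose an opposing rule j whose contribution is at least that score, and lower s_j to the next candidate. Reject if there is none, or if it is below ℓ_j.

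Every solution s* made of candidates remains coordinatewise at most s. Indeed, when j is chosen, x_j s*_j is less than the label's score under s*. That score is at most the label's score under s, which is at most x_j s_j. Hence rejection is always correct, and the number of steps is polynomial.

(End of proof.)

## 4. All other integrators are hard

### 4.1. Comparison systems

Fix a rational a∈(0,1). A *comparison* is a strict inequality between two merged lists, each of whose entries is y or ay for some variable y∈[0,1]. Entries may be repeated, and m∗y stands for m copies of y. A *comparison system* is a finite set of comparisons, written out in full.

**Lemma 1.** A comparison system can be converted in polynomial time into a flat rule base with cases over {0,a,1}, in which every rule is a copy of one variable, so that the following hold.

(i) If there is a perfect assignment, the system has a solution.

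(ii) If the system has a solution with values in (0,1), there are perfect assignments in which every rule is arbitrarily near the value of its variable.

**Proof.** For each variable y, create a rule y⁺ for C⁺, a rule y⁻ for C⁻, and a case stating y⁺>y⁻. For each occurrence of y on the larger side of a comparison, create a new rule o for C⁺ and a case stating y⁻>o. For each occurrence on the smaller side, create a new rule o for C⁻ and a case stating o>y⁺. Each of these cases gives evidence 1 to its two rules and 0 to all others.

Each comparison becomes one more case, with label C⁺. It gives evidence 1 or a to the rules of its occurrences, and 0 to all others.

For (i), give y the strength of y⁺. This can only raise the larger sides and lower the smaller ones. For (ii), place the copies of y near its value in the required order, and use continuity.

(End of proof.)

The next lemma lets us reason about a solution without knowing which components it uses.

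**Lemma 2.** Given a solution of a comparison system, let Y be the finite set of values of its entries. There is a nondecreasing f: Y→[0,∞) such that, in every comparison, the sum of f is larger on the larger side.

**Proof.** Divide the positive elements of Y into levels. Elements of the same component share a level, and every other element has a level to itself. Number the levels 1,2,… in increasing order. Put f(0)=0. On level j, put f(y)=T^j g(y) if the level belongs to a component with generator g, and f(y)=T^j otherwise. For large T this function is nondecreasing.

Consider a comparison. By (F1), the top level on its larger side is at least the top level on its smaller side. If the two levels agree, they belong to a component, and the sum of g over that level is larger on the larger side. In either event, the difference of the two sums of f is a polynomial in T with positive leading coefficient. Take T large.

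(End of proof.)

### 4.2. Finding a bend

Given a component (α,β) and a number a∈(0,1), define

φ(u) = g(a·g⁻¹(u)) for 0<u<g(β).

This continuous, nondecreasing function relates the effect of a rule under evidence a to its effect under evidence 1.

**Lemma 3.** If ⊕ is neither MAX nor a power sum, one of the following holds.

(I) For some component (α,β), some rational a∈(0,1) and some σ∈(α,β), the function φ is affine on no neighborhood of g(σ).

(II) The only component is (0,β), where β<1, and its generator can be taken to be t^p for some p>0.

If ⊕ is strict, (I) holds for every rational a∈(0,1).

**Proof.** A locally affine function on an interval is affine. So for (I) it suffices to find a φ that is not affine. If ⊕ is strict, φ is bounded and nonconstant on (0,∞), which settles the last assertion.

Since ⊕ is not MAX, it has a component. If some component has α>0, choose a rational a∈(α/β,1). Then φ vanishes near 0 but not everywhere, so (I) holds.

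Otherwise the only component is (0,β). Suppose that φ is affine for every rational a. Since φ(u)→0 as u→0, we have g(as)=c(a)g(s) for all s∈(0,β) and some factor c(a). By continuity, this holds for all real a∈(0,1). The function c is continuous and multiplicative, with values in (0,1), so c(a)=a^p for some p>0. Hence g is a constant multiple of t^p. As ⊕ is not a power sum, β<1.

(End of proof.)

### 4.3. The reduction

**Proof of Theorem 1(b).**

*Constants.* In alternative (I), choose a closed interval J⊂(α,β) that contains σ in its interior and lies within η/2 of σ. On g(J), the function φ has two chords of different nonnegative slopes. Choose λ_1<λ_2 strictly between these slopes. For all sufficiently small h>0 there are

- a *steep pair* s<t in J, with g(t)−g(s)=h and g(at)−g(as)>λ_2h;
- a *shallow pair* t<s in J, with g(s)−g(t)=h and g(as)−g(at)<λ_1h.

To see this, tile the appropriate chord with steps of length h. The leftover piece contributes o(1) to the increase of φ, so some step has the required slope.

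In alternative (II), put α=0, σ=β, a=1/2, λ_1=a^p/4 and λ_2=a^p/2. Let J⊂(0,β) be a closed interval of positive length within η/2 of β. All chords have slope a^p, so steep pairs exist for small h.

In both alternatives, fix positive integers b, c and R≥2 such that

λ_1(R+2)/R < b/c < λ_2(R−1)/(R+1).

*The system.* Take a 3SAT formula with exactly three literals per clause. The system has a variable z and a variable v_i for each Boolean variable. For each i and each integer k with 2R≤k<6R, it has two more variables s=s_{ik} and t=t_{ik}, and the comparisons

s ⊕ (c∗v_i) > t ⊕ (c(k+1)∗z),  (1)

at ⊕ (bk∗z) > as ⊕ (b∗v_i).  (2)

Each clause gives one more comparison. If the clause has ν negative literals, the larger side consists of 8Rν∗z and the v_i of the positive literals. The smaller side consists of 6R∗z and the v_i of the negative literals.

Apply Lemma 1. The copies of z and the v_i receive a rational estimate within η/4 of α, chosen as 0 if α=0. All other rules receive a rational estimate within η/4 of σ.

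*(A) If there is a perfect assignment, the formula is satisfiable.* Take a solution of the system and the function f of Lemma 2. Write Z=f(z) and X_i=f(v_i). For given i and k, put

P=X_i−(k+1)Z and Q=kZ−X_i.

Comparisons (1) and (2) give

f(s)+cP>f(t) and f(at)+bQ>f(as).

If s≤t, the first inequality forces P>0. If s≥t, the second forces Q>0. Thus X_i avoids [kZ,(k+1)Z] for every k. Hence either X_i<2RZ or X_i>6RZ. Call the i-th Boolean variable true in the second event.

Give a positive literal the value X_i, and a negative literal the value 8RZ−X_i. False literals then have values below 2RZ. The comparison for a clause says that its three values sum to more than 6RZ. So every clause has a true literal.

*(B) If the formula is satisfiable, there is an η-close perfect assignment.* Choose z slightly above α, and now write Z=g(z). Choose v_i so that X_i=g(v_i) equals 7RZ for true variables and RZ for false ones. Define P and Q as before, and note that P+Q=−Z.

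We verify the comparisons through (F2). Except for (1) in the third item below, the sum of g on the smaller side is at most a constant below g(β), plus O(Z). It is therefore less than g(β) when Z is small.

In each clause, the literal values sum to at least 9RZ, so its comparison holds. For (1) and (2) there are three possibilities.

- The variable is true. Then P≥RZ. Take a steep pair with h=c(P−Z). We have g(t)−g(s)<cP and g(at)−g(as)>λ_2c(P−Z)>b(P+Z)=−bQ, as required.
- The variable is false and (I) holds. Then Q≥RZ. Take a shallow pair with h=c(Q+2Z). We have g(s)−g(t)>c(Q+Z)=−cP and g(as)−g(at)<λ_1c(Q+2Z)<bQ, as required.
- The variable is false and (II) holds. Take t=β and s slightly above β. By (F1), the two sides of (1) equal s and β. Since Q>0, we have g(as)−g(at)<bQ once s is near enough to β. This gives (2).

All values lie in (0,1), and within η/2 of α or σ as appropriate. Lemma 1(ii) completes the proof.

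(End of proof.)

The exceptions in Theorem 1 disappear when rules may chain. For them, a variant of Valtorta's first reduction suffices.

**Corollary.** For every continuous t-conorm, it is NP-hard to decide whether a two-class rule base of depth at most two has a perfect assignment in [0,1]. Here MIN is the combinator for conjunctions, and the cases are over a suitable fixed scale {0,a,1}.

**Proof.** Only MAX and the power sums remain. Choose a rational a∈(0,1) with a·3^{1/p}≤1, where p=∞ for MAX. We reduce from Monotone 3SAT [11] on n variables.

Two intermediate propositions are concluded by rules of strengths A_0,…,A_n and B_0,…,B_n respectively. Their conjunction concludes C⁺ with strength r. One rule, of strength T, concludes C⁻.

For variable i, a case with label C⁻ states r·min(A_i,B_i)<aT. For a positive clause on i,j,k, a case with label C⁺ states r·min(A_i⊕A_j⊕A_k, B_0)>T. For a negative clause, exchange A and B.

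Given a satisfying truth assignment, take r=A_0=B_0=1 and T=1/2. Take (A_i,B_i)=(1,0) for true variables and (0,1) for false ones. This is perfect.

Conversely, given a perfect assignment, call variable i true when rA_i>aT. Three numbers merge to at most 3^{1/p} times their maximum. So each positive clause has a true variable. Each negative clause has a variable with rB_i>aT, and that variable has rA_i<aT.

(End of proof.)

## 5. Satisfying slightly more than half of the cases

If a perfect assignment exists and no intervals are imposed, half of the cases are easy to satisfy. Give strength 1 to the rules of the more frequent label, and 0 to the others. For strict integrators it is hard to do noticeably better.

**Problem name:** Weak Flat Refinement, WFR(⊕,a,η,ζ).

**Problem instance:** A flat rule base; a list of cases over {0,a,1}; an estimate for each rule. Let N be the length of the instance.

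**Question:** Which of the following holds, given that one of them does?

- (yes) Some η-close assignment is perfect.
- (no) Every assignment in [0,1]^n satisfies at most a fraction 1/2+N^{−ζ} of the cases.

**Theorem 2.** For every strict ⊕, every rational a∈(0,1) and every rational η∈(0,1), there is ζ>0 such that WFR(⊕,a,η,ζ) is NP-hard.

For strict ⊕ and strengths in (0,1), define the *margin* of a case as the sum of g(x_i s_i) over the rules of its label, minus the sum over the other rules. A case is satisfied exactly when its margin is positive.

We first need a short list of words that imitates independent sampling. The construction is the derandomized squaring of Rozenman and Vadhan [21].

**Lemma 4.** Let 1/γ≥2 be an integer. There is a length L≤(1/γ)^{O(1)}, depending only on γ, with the following property. For every finite set Σ, one can construct in time polynomial in |Σ| and 1/γ a list W of words in Σ^L such that

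|E_{w∈W} ∏_l χ_l(w_l)| ≤ γ

whenever χ_1,…,χ_L map Σ to the complex unit circle and each has mean of modulus at most 1−γ.

**Proof.** We use the following standard expanders [4, Chapter 21]. For every number of vertices and every λ∈(0,1), there is a regular multigraph of degree (2/λ)^{O(1)} whose nontrivial normalized eigenvalues have modulus at most λ. It can be constructed in time polynomial in the number of vertices and 1/λ.

Start with the list Σ, for which the expectation is bounded by μ=1−γ. In each round, place an expander on the current list. Form the new list by concatenating the words at the two ends of each directed edge.

If the products over the two halves have means of moduli μ_1,μ_2≤μ, the new expectation has modulus at most

μ_1μ_2+λ√((1−μ_1²)(1−μ_2²)) ≤ μ_1μ_2+λ(1−μ_1μ_2) ≤ λ+(1−λ)μ².

While μ>1/2, use λ=1/8. Each round multiplies 1−μ by at least 21/16, so O(log(1/γ)) rounds reach the bound μ=1/2.

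From then on use λ=μ²/2, and take 3μ²/2 as the new bound. The quantity 3μ/2 starts at 3/4 and is squared in each round. Stop when μ≤γ. In this phase log(1/λ) grows geometrically and ends at O(log(1/γ)). Hence both the product of all the degrees and the final word length are polynomial in 1/γ.

(End of proof.)

**Lemma 5.** Let ⊕ be strict, let I be a flat rule base with a list of cases over a scale V, and let 1/ε≥2 be an integer. In time polynomial in |I| and 1/ε, one can construct another such instance I′ over V, whose rules are copies of the rules of I together with some new rules, so that the following hold.

(i) Let s be a perfect assignment for I, with values in (0,1) and margins below g(η). Then I′ has a perfect assignment that repeats s on the copies and gives every new rule a strength below η.

(ii) If I has no perfect assignment, every assignment satisfies at most a fraction 1/2+11ε of the cases of I′.

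**Proof.**

*Blocks.* Let I have M cases. A *block* consists of a copy of the rules of I, two *tolerance rules* d⁺ and d⁻ for C⁺ and C⁻, and one *slack rule* for each case. The slack rule concludes the class opposite to the label of its case.

A block has M+2 *patterns* of evidence, in which unspecified entries are 0.

- Pattern 0 gives no evidence.
- Pattern j, for 1≤j≤M, gives the copied rules the evidence of case j. It gives evidence 1 to the slack rule of case j and to the tolerance rule opposite to its label.
- Pattern M+1 gives evidence 1 to both tolerance rules.

Put γ=ε³/(10(M+2)), and take L from Lemma 4. Choose a prime q between (L+1)² and 2(L+1)². The rules of I′ form q disjoint blocks, indexed by ℤ_q. Let W be the list of Lemma 4 for Σ=ℤ_q×{0,…,M+1}.

*Cases.* A *test* consists of r_0∈ℤ_q, a shift m∈ℤ_q, and a word ((r_1,j_1),…,(r_L,j_L)) from W. It is *proper* if the L+1 blocks r_l+lm, for 0≤l≤L, are distinct. Any two of them coincide for exactly one value of m, so at least half of the tests are proper.

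Each proper test yields two cases. Both give pattern j_l to block r_l+lm, for 1≤l≤L. The first also gives evidence 1 to d⁺ in block r_0, and has label C⁺. The second instead gives evidence 1 to d⁻ in that block, and has label C⁻. All other evidence is 0.

For strengths in (0,1), let e(r,j) be the sum of g over the contributions to C⁺ in block r under pattern j, minus the sum for C⁻. For any test, proper or not, put

S = Σ_{l=1}^{L} e(r_l+lm, j_l).

The two cases of a proper test have margins g(d⁺)+S and g(d⁻)−S, where d⁺ and d⁻ denote the strengths in block r_0.

*Proof of (i).* Take δ>0 below all margins of s. Set g(d⁺)=g(d⁻)=δ in every block. Choose each slack strength so that its g-value is the margin of its case minus δ. Then every e(r,j) is 0, and every case of I′ has margin δ. All new strengths are below η.

*Proof of (ii).* Fix an assignment. By continuity we may assume that it lies in (0,1). Let δ_r be the larger of g(d⁺) and g(d⁻) in block r.

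Every block r has a pattern j(r)≠0 with |e(r,j(r))|≥δ_r/2. If one of its two tolerance values is below δ_r/2, take pattern M+1. Otherwise take the pattern of a case of I that the block fails to satisfy.

If both cases of a test are satisfied, then |S|<δ_{r_0}. We show that this inequality holds for at most a fraction 11ε of all tests.

Fix r_0 and m. Put δ=δ_{r_0} and H={r: δ_r≥δ}. Sorting the blocks by δ_r shows that |H|≥εq for all but a fraction ε of the choices of r_0. Assume that |H|≥εq.

Let θ be normal with mean 0 and variance 1/δ². Then

Pr_w[|S|<δ] ≤ 2E_w exp(−S²/(2δ²)) ≤ 2E_θ |E_w exp(iθS)|.  (3)

For r∈H, the variable θe(r,j(r)) is normal with standard deviation at least 1/2. Its density is unimodal and at most 0.8. Its density modulo 2π is therefore at most 0.8+1/(2π)<1. So it lies within ε of a multiple of 2π with probability at most 2ε.

By Markov's inequality, outside an event of probability 4ε in θ, at least half of the blocks in H avoid these neighborhoods. For each such block, patterns 0 and j(r) together contribute

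|1+exp(iθe(r,j(r)))| ≤ 2cos(ε/2) ≤ 2−ε²/5.

The mean of exp(iθe(r,j)) over Σ then has modulus at most

1−(ε/2)·ε²/(5(M+2)) = 1−γ.

Each function χ_l(r,j)=exp(iθe(r+lm,j)) has this same mean. Lemma 4 gives |E_w exp(iθS)|≤γ≤ε. Hence (3) is at most 2(4ε+ε)=10ε.

Including the excluded choices of r_0, we obtain the bound 11ε over all tests, and so 22ε over proper tests. Every other proper test has at least one unsatisfied case. The fraction of satisfied cases is at most (1+22ε)/2.

(End of proof.)

**Proof of Theorem 2.** Use the instance I of Section 4.3. Here α=0, and alternative (I) holds for the given a.

In part (B) of that proof, the margins of all comparisons tend to 0 with Z. For (2), this follows from the uniform continuity of φ on g(J). For the other comparisons the margins are O(Z). The additional cases of Lemma 1 compare copies of one variable, so their margins can also be made arbitrarily small.

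Apply Lemma 5 with ε=1/(11|I|). Copies keep their estimates, and new rules receive the estimate 0. Since N≤|I|^{O(1)}, we have 11ε≤N^{−ζ} for some constant ζ>0.

(End of proof.)

Three values of evidence are necessary here. Over {0,1}, synthesis for a strict integrator is a linear program in the unknowns g(s_i), with coefficients 0 and ±1.

## 6. Smooth integrators and the existential theory of the reals

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of integer polynomial systems over the reals. It contains NP and is believed to be larger [22].

**Theorem 3.** Let ⊕ be smooth and let a∈(0,1) be rational. There are ζ>0 and a rational σ∈(0,1) such that WFR(⊕,a,η,ζ) is ∃ℝ-hard for every η>0, with all estimates equal to 0 or σ. The reduction does not depend on η, so its yes-instances have perfect assignments arbitrarily near the estimates.

For probabilistic sum one may take σ=1/2, and the problem is ∃ℝ-complete.

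**Proof.** We reduce from ETR-INV, which is ∃ℝ-complete [1]. It asks whether a system of equations of the forms x_i=1, x_i+x_j=x_k and x_ix_j=1 has a solution in [1/2,2]^n.

We also use a special case of the bound of Jeronimo, Perrucci and Tsigaridas [15]. If an integer polynomial of degree at most four, with coefficients bounded by H≥1, has a positive minimum on [1/2,2]^n, then that minimum is at least (2H)^{−2^{O(n)}}. We apply this to the sum of the squared errors of the equations.

*Constants.* The function φ of Section 4.2 is now C³ on [0,∞) and bounded by g(a). For s=g⁻¹(u),

φ′(u)=a·g′(as)/g′(s).

Thus φ′ is positive and bounded, φ′(0)=a, and φ′(u)→0 as u→∞.

By Sard's theorem, φ′ has a regular value λ∈(0,a). The set where φ′≥λ/2 is compact. So there are rationals 0<λ_1<λ<λ_2 such that |φ″| is bounded away from 0 on the compact set

Γ={u: λ_1≤φ′(u)≤λ_2}.

At the largest u with φ′(u)=λ we have φ″(u)<0. Near that point, choose a rational σ∈(0,1) with λ_1<φ′(g(σ))<λ_2 and φ″(g(σ))<0. For probabilistic sum, φ′(u)=a(1−s)/(1−as), so φ″ is negative everywhere. We can then choose λ=φ′(g(1/2)) and σ=1/2.

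Let C≥1 bound |φ″| and |φ‴| on [0, 1+max Γ]. Let B be an integer that is at least 3 sup φ′ and at least 6Cg(a).

*The system.* We write the system in terms of the g-values of its variables. Consider a strict homogeneous linear inequality in such values U and their images φ(U), with constant rational coefficients. After clearing denominators and moving negative terms across, it is a comparison in the sense of Section 4.1. By continuity, a solvable system has a solution in which all g-values are finite and positive.

The variables are u, w, ω, y, h, h_0,…,h_K and X_1,…,X_n, where K is chosen below. In addition, for each expression x that occurs in angle brackets below, there is a variable ⟨x⟩ with the constraint

|⟨x⟩−u−x| < ω.  (4)

Each inequality with an absolute value stands for two comparisons. Abbreviate

Π(x,x′) = φ(⟨x⟩)+φ(⟨x′⟩)−φ(⟨x+x′⟩)−φ(u).

The remaining constraints are

λ_1h+Bω < φ(⟨h⟩)−φ(u) < λ_2h−Bω,  (5)

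Bh_0<φ(w), h_{i+1}+Bω<Π(h_i,h_i) for 0≤i<K, h<h_K,  (6)

y+Bω<Π(h,h_K), (B+1)ω<Π(y,h),  (7)

h/2−ω < X_i < 2h+ω for 1≤i≤n,  (8)

together with one constraint for each equation, according to its form:

|X_i−h|<ω, |X_i+X_j−X_k|<ω, |Π(X_i,X_j)−Π(h,h)|<ω.  (9)

Let Π* denote Π with every ⟨x⟩ replaced by u+x. By (4), |Π−Π*|≤Bω. The mean value theorem gives

Π*(x,x′) = −φ″(ξ)xx′ for some ξ∈[u,u+x+x′].  (10)

*(A) If the system has a solution, so do the equations.* In this part, implicit constants depend only on ⊕ and a.

By (4) and (5), the chord of φ over [u,u+h] has slope between λ_1 and λ_2. Hence this interval contains a point ξ_0∈Γ. Put κ=−φ″(ξ_0), so that |κ| is at least a fixed positive constant. Since u≤max Γ, formula (10) gives |Π*(x,x′)|≤Cxx′ whenever x+x′≤1.

By (6), h_0≤1/(6C), and inductively h_{i+1}<Ch_i². Therefore

h<h_K≤2^{−2^K} and h_K≤1/(6C).

By (7), y<Chh_K<h and ω<Cyh<C²h²h_K. In particular ω<h, so (8) gives X_i≤3h≤1/2.

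For the pairs that occur in (9), both ξ and ξ_0 lie in [u,u+6h]. Thus Π*(x,x′)=κxx′+O(h³). Each product constraint now yields

|κ|·|X_iX_j−h²| = O(ω+h³) = O(h²h_K).

Put x_i=X_i/h. These numbers satisfy every equation up to an error O(h_K). By (8), moving them into [1/2,2] changes them by O(h_K) as well. For K equal to a sufficiently large fixed polynomial in the input length, the sum of the squared errors is below the bound of [15]. Its minimum over the box must be 0.

*(B) If the equations have a solution x, so does the system.* Put u=g(σ), and set each variable in angle brackets exactly as (4) intends, so that Π=Π*. Choose a small w>0, and put

h_0=φ(w)/(2B), h_{i+1}=Π(h_i,h_i)/2.

Since φ″<0 near u, these numbers are positive, and they tend to 0 with w. With them fixed, take a much smaller h>0 and put

y=Π(h,h_K)/2, ω=Π(y,h)/(2B+2), X_i=x_ih.

As h→0, formula (10) gives y=Θ(h) and ω=Θ(h²), with constants that depend on h_K. Hence (4)–(8) hold for small h. The linear constraints in (9) have error 0. The product constraints have error O(h³), which is less than ω.

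As w and h tend to 0, the variable u and those in angle brackets tend to g(σ). All other variables tend to 0. The margin of every comparison also tends to 0.

*Conclusion.* Apply Lemma 1 to obtain an instance I. Give the estimate σ to the copies of u and of the variables in angle brackets, and the estimate 0 to all other rules. Then apply Lemma 5 as in the proof of Theorem 2.

By (A), unsolvable equations give a no-instance. By (B), solvable equations give a perfect assignment that is η-close, for any prescribed η>0.

For probabilistic sum, the existence of a perfect assignment is a system of polynomial inequalities, with auxiliary variables for the partial products. This gives membership in ∃ℝ.

(End of proof.)

Thus, unless NP=∃ℝ, some MYCIN instances with a perfect assignment have no rational assignment of polynomial length that satisfies more than a fraction 1/2+N^{−ζ} of the cases. If such assignments always existed, they would be NP certificates for the problem in Theorem 3.

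## 7. Conclusions

### 7.1. Related work

#### 7.1.1. Refinement and learning

The closest earlier work is [24]. Its detailed proofs concern strengths in {0,1}, with extensions to [0,1] indicated. Its reduction for probabilistic sum already works essentially within one integrator, but relies on exact output values.

Valtorta and Loveland [25] prove NP-hardness for Dempster–Shafer and Bayesian trees, including approximate versions and versions in which a percentage of the cases must be fitted. Ling and Valtorta [19] study when a deep rule base can be flattened, and exhibit a class whose flat form can be refined in polynomial time. These papers do not classify the integrators by complexity. The list in Theorem 1(a) echoes Bohnenblust's characterization of the ℓ_p norms by associativity and homogeneity [7].

Hardness at accuracy 1/2+ε is known for two-term DNF [16], and for halfspaces on noisy data [10,13]. The halfspace results combine many linear equations and test the combination with oppositely labelled examples. Lemma 5 borrows this idea. Its Fourier estimate follows Esseen's method [9], and general pseudorandom generators for products of the kind in Lemma 4 appear in [12].

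#### 7.1.2. Constraints over the reals

Bodirsky, Jonsson and von Oertzen [6] show that a semialgebraic constraint that is not essentially convex becomes NP-hard in the presence of linear constraints. Section 4 likewise obtains Boolean values by excluding an interval. It does so with no constants and no regularity beyond continuity.

Miltzow and Schmiermann [20] prove ∃ℝ-hardness for addition together with a well-behaved curved equation. The use of Taylor expansion at a doubly exponentially small scale in Section 6 comes from their work. Their theorem uses equalities, a constant, and rational derivatives at a known point. In our setting only strict homogeneous comparisons are available, and the unknown curvature κ has to cancel.

Training neural networks is ∃ℝ-complete [2]. Stade [23] proves a PCP theorem for ∃ℝ, with a constant gap for ETR-INV, and Dorfer et al. [8] transfer that gap to geometric problems. Their constraints have bounded arity. A case may involve many rules, which is why we can reach the threshold 1/2 without a PCP theorem.

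### 7.2. Summary of results

The table concerns flat two-class rule bases with strengths in [0,1] and fixed finite scales.

| Continuous t-conorm | Complexity |
|---|---|
| MAX, or a power sum with rational exponent | In P |
| Power sum with irrational exponent | In P/poly |
| Any other | NP-hard on a suitable scale |
| Strict | NP-hard to separate accuracy 1 from 1/2+N^{−ζ} |
| Smooth | The same separation is ∃ℝ-hard |
| Probabilistic sum | The same separation is ∃ℝ-complete |

The lower bounds need only three values of evidence, and they hold with estimates of any fixed accuracy.

### 7.3. Directions for future work

We have not determined the best achievable accuracy for hard integrators that are not strict. Their scores can saturate, which obstructs Lemma 5. The best exponent ζ is also open, as is the complexity for MAX when the scale is part of the input. Finally, the structure of the rule base is fixed in all our results. It would be useful to know how many additional rules are needed to make refinement easy.
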